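# Fixed-Point Algorithms for the Blind Separation of Invertible Holomorphic Mixtures of Complex-Valued Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give algorithms that separate independent complex sources from noiseless *nonlinear* mixtures, without temporal structure or auxiliary variables. The unknown mixing map is injective and holomorphic, and polynomials in the mixtures and in the sources must approximate one another in mean square. The sources may be noncircular. They have finite moments and densities that are locally bounded below on connected open sets carrying all of their probability. In the limit of high degree, two polynomial regressions and a division turn such a mixture into an exactly linear one. A third regression yields a kurtosis-type contrast that detects every non-Gaussian source at almost every reference point. If at most one source is Gaussian, the resulting fixed-point iteration converges cubically from almost every start, and its sample version is consistent. For a fixed number of sources, its error is $N^{-1/2}$ up to logarithms when the densities are positive and analytic on bounded convex analytic domains and the mixing map and its inverse are holomorphic on balls containing the supports. For bounded circular sources with kurtoses bounded away from zero, a variant needs time and samples polynomial in the number of sources, the Volterra norm of the inverse map, and the reciprocal of the accuracy.

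## 1. INTRODUCTION

Nonlinear blind source separation deals with measurements

$$\mathbf x=\mathbf F(\mathbf s),\tag{1}$$

where $\mathbf s=[s_1\ \cdots\ s_m]^T$ has $m\ge2$ independent entries and $\mathbf F$ is an unknown invertible map. For linear $\mathbf F$, the kurtosis-based FastICA algorithm [1] is globally convergent and has no step size. It was extended to circular complex sources in [2]. Using the separability theory of [3], Douglas [4] treated noncircular sources by designing an update under which the combined system coefficients evolve, before normalization, as

$$c_i\leftarrow\kappa_i|c_i|^2c_i,\tag{2}$$

where $\kappa_i$ is the kurtosis of the $i$th source.

For general nonlinear $\mathbf F$, independence does not determine the sources [5]. One remedy is to use temporal structure [6–8] or an auxiliary variable [9]. Among such methods, [6] applies linear separation to nonlinear features, and [7] obtains source directions from local statistics of the signal's velocity. Another remedy is to restrict the model. Uniqueness results are known for post-nonlinear mixtures [10], for conformal mixtures of real sources [5, 11], and for real-analytic mixtures of Laplace-like sources [12]. Uniqueness does not show that the solution can be computed, and the usual criteria are nonconvex. We know of no earlier method that is proved to converge globally on independent, identically distributed data mixed by an unknown invertible network of arbitrary depth.

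This paper shows that the dynamics (2) can be obtained for *holomorphic* mixtures. These include complex coupling networks of any depth and a model of multiple scattering. There are four main results. The first three use assumptions (A1) and (A2) of Section 2, which require densities on connected sets, finite moments, and polynomial approximability of $\mathbf F$ and its inverse.

1. Least-squares regression reduces (1) to a linear mixture of functions of the individual sources (Theorem 1 and Corollary 1).
2. The regression residuals define a contrast with the algebraic form of the kurtosis. Its coefficient for a source vanishes at all reference points if the source is Gaussian, and at almost none otherwise (Theorems 2 and 3).
3. With at most one Gaussian source, a fixed-point algorithm converges from almost every start and is consistent. For fixed $m$, under the boundedness, convexity, and analyticity conditions of Corollary 4, its error from $N$ samples is $N^{-1/2}$ up to logarithms (Theorems 4 and 5).
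4. For bounded circular sources with kurtoses bounded away from zero, separation takes polynomial time when the inverse map has polynomially bounded Volterra norm (Theorem 6). No densities are needed here.

Our analytic tools are classical. The residuals below solve weighted versions of Bergman's minimum problems, their ratios are his representative coordinates, and our contrast encodes the curvature of his metric [13]. The factorization of these objects on product spaces is also classical. Our contribution is to turn them into separation algorithms, to identify the sources for which the contrast degenerates, and to prove convergence and sample-size guarantees.

## 2. ON HOLOMORPHIC MIXTURES AND THEIR LINEARIZATION

We write $j=\sqrt{-1}$, use $|\cdot|$ for Euclidean and Frobenius norms, and set $\|f\|^2=E\{|f|^2\}$. Polynomials contain no conjugated variables. Sections 2–4 use the following assumptions.

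**(A1)** The sources are independent and have finite moments of all orders. Each $s_i$ lies almost surely in a connected open set $U_i\subset\mathbb C$ and has a density that is bounded away from zero on compact subsets of $U_i$.

**(A2)** The map $\mathbf F$ is injective and holomorphic on $U=U_1\times\cdots\times U_m$, and $\mathbf x$ has finite moments. The polynomials in $\mathbf x$ and the polynomials in $\mathbf s$ have the same mean-square closure $\mathcal H$.

The densities need not be smooth or symmetric. Given (A1), assumption (A2) holds in each of two cases.

**(M1)** $\mathbf F$ is a polynomial map with a polynomial inverse.

**(M2)** The sources are bounded, $\mathbf F$ is holomorphic on an open ball containing the support of $\mathbf s$, and $\mathbf s=\mathbf G(\mathbf x)$ for a map $\mathbf G$ that is holomorphic on an open ball containing the support of $\mathbf x$. The balls may have any centers and be taken in any complex norms.

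In (M1), the two sets of polynomials coincide. In (M2), Taylor expansion approximates each set uniformly by the other.

Fix a *reference point* $\mathbf x_0=\mathbf F(\mathbf a)$ with $\mathbf a\in U$. In practice it is one of the measurements. Put

$$\mathbf u=\mathbf x-\mathbf x_0,\qquad \mathbf A=\mathbf F'(\mathbf a).$$

The matrix $\mathbf A$ is invertible because $\mathbf F$ is injective and holomorphic.

Let $h$ be a homogeneous polynomial of degree $k$ in $\mathbf u$. Define $R_d[h]$ as the residual of the least-squares regression of $h$ on the monomials $\mathbf u^\alpha$ of *higher* degree, $k<|\alpha|\le d$. The regression spaces increase with $d$, so the mean-square limit

$$R[h]=\lim_{d\to\infty}R_d[h]\tag{3}$$

exists. It is determined by $\mathbf x_0$ and the distribution of $\mathbf x$.

For a single source, let $e_{ik}(s_i)$ be the residual of $(s_i-a_i)^k$ with respect to the closed span of the higher powers of $s_i-a_i$. Appendix A shows that $e_{ik}$ is holomorphic on $U_i$ with leading term $(s_i-a_i)^k$. Define

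$$\mu_{ik}=\|e_{ik}\|^2>0,\qquad \rho_i=\frac{e_{i1}}{e_{i0}},\qquad e_\alpha=\prod_{i=1}^m e_{i\alpha_i}.\tag{4}$$

The next theorem expresses the observable residuals in terms of the sources. Appendix A proves it and both corollaries.

**Theorem 1.** *Assume (A1) and (A2). If $h$ is homogeneous of degree $k$ and $h(\mathbf A\mathbf z)=\sum_{|\alpha|=k}h_\alpha\mathbf z^\alpha$, then*

$$R[h]=\sum_{|\alpha|=k}h_\alpha e_\alpha(\mathbf s).\tag{5}$$

**Corollary 1.** *The residual $r_0=R[1]$ is nonzero almost surely, and*

$$\frac{R[\mathbf u]}{r_0}=\mathbf A\,[\rho_1(s_1)\ \cdots\ \rho_m(s_m)]^T.\tag{6}$$

Thus, the left side of (6) is a linear mixture of independent signals. The identity holds almost surely over the whole range of the data, however far from $\mathbf x_0$.

Each $\rho_i$ is meromorphic and satisfies $\rho_i'(a_i)=1$, but it may fail to be one-to-one on $U_i$. A one-to-one function of $s_i$ is the *source image*

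$$\mathbf x^{(i)}=\mathbf F(a_1,\ldots,a_{i-1},s_i,a_{i+1},\ldots,a_m).$$

This is what the sensors would record if all other sources were frozen. It can be computed once the linear mixture (6) has been identified.

**Corollary 2.** *Let $\mathbf b^T$ be a nonzero multiple of the $i$th row of $\mathbf A^{-1}$. Put $r_k=R[(\mathbf b^T\mathbf u)^k]$ and*

$$Q_Lf=\sum_{k=0}^{L}\frac{E\{fr_k^*\}}{\|r_k\|^2}\,r_k.$$

*Then, almost surely,*

$$\mathbf x^{(i)}=\lim_{L\to\infty}\frac{Q_L\mathbf x}{Q_L1}.\tag{7}$$

## 3. ON A CONTRAST FOR EXTRACTING ONE SOURCE

The algorithm of [4] cannot always be applied directly to (6), because $\rho_i(s_i)$ is not guaranteed to have a finite fourth moment or a nonzero kurtosis. The residuals of degree two avoid both problems. Define

$$\sigma_i^2=\frac{\mu_{i1}}{\mu_{i0}},\qquad \kappa_i=\kappa_i(a_i)=\frac{\mu_{i0}\mu_{i2}}{\mu_{i1}^2}-2.\tag{8}$$

We call $\kappa_i$ the *residual kurtosis*. For a circular unit-power source and $a_i=0$, we have $e_{ik}=s_i^k$, so that $\kappa_i=E\{|s_i|^4\}-2$ is the ordinary kurtosis. Appendix B proves the following identities.

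**Theorem 2.** *Assume (A1) and (A2). For $\mathbf b\in\mathbb C^m$, let $c_i=\sigma_i[\mathbf A^T\mathbf b]_i$. Then*

$$\frac{\|R[\mathbf b^T\mathbf u]\|^2}{\|r_0\|^2}=\sum_{i=1}^m|c_i|^2,\tag{9}$$

$$\frac{\|R[(\mathbf b^T\mathbf u)^2]\|^2}{\|r_0\|^2}=\sum_{i=1}^m\kappa_i|c_i|^4+2\Big(\sum_{i=1}^m|c_i|^2\Big)^2.\tag{10}$$

The right sides are the second and fourth moments in [4, Theorem 3], with all circularity coefficients equal to zero. Residual powers therefore behave like the moments of a linear mixture of circular sources, although the mixture is nonlinear and the sources may be noncircular.

The contrast detects a source only if $\kappa_i\ne0$. The next theorem, proved in Appendix C, determines when this holds.

**Theorem 3.** *Let $s_i$ satisfy (A1). If its real and imaginary parts are jointly Gaussian, then $\kappa_i(a)=0$ for all $a\in U_i$. Otherwise, $\kappa_i(a)\neq0$ for almost every $a\in U_i$.*

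*Remark 1.* If $\mathbf x_0$ is a random measurement, every non-Gaussian source has nonzero residual kurtosis with probability one. For sources satisfying (A1), this removes the kurtosis condition of [1, 2, 4] even when the mixing is linear. Moving the reference point has a purpose similar to that of differentiating the log characteristic function away from the origin [14].

## 4. A FIXED-POINT ALGORITHM FOR POSSIBLY NONCIRCULAR SOURCES

### 4.1. Preliminaries

Define

$$\boldsymbol\Sigma=\frac{E\{R[\mathbf u]R[\mathbf u]^H\}}{\|r_0\|^2},\qquad \mathbf v=\boldsymbol\Sigma^{-1/2}\mathbf u.\tag{11}$$

By (9), the matrix $\boldsymbol\Gamma=\boldsymbol\Sigma^{-1/2}\mathbf A\,\mathrm{diag}(\sigma_i)$ is unitary. The linear form $\mathbf w^T\mathbf v$ has combined coefficients $\mathbf c=\boldsymbol\Gamma^T\mathbf w$. Following the design principle of [4], we define for unit vectors $\mathbf w$

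$$\mathbf T(\mathbf w)=\frac{E\{R[(\mathbf w^T\mathbf v)^2]\;R[(\mathbf w^T\mathbf v)\mathbf v]^*\}}{\|r_0\|^2}-2\mathbf w.\tag{12}$$

The first term is half the derivative of (10) with respect to $\mathbf w^*$. Hence

$$[\boldsymbol\Gamma^T\mathbf T(\mathbf w)]_i=\kappa_i|c_i|^2c_i,\tag{13}$$

which is (2).

### 4.2. Algorithm based on polynomial regression

Let $\mathbf x(0),\ldots,\mathbf x(N)$ be independent measurements. A hat indicates that expectations are replaced by averages over $\mathbf x(1),\ldots,\mathbf x(N)$ and that regressions are truncated at degree $d$.

**Algorithm 1.**

1. Set $\mathbf x_0=\mathbf x(0)$. Compute $\hat R[h]$ for all monomials $h$ in $\mathbf u$ of degree at most two.
2. Form $\hat{\boldsymbol\Sigma}$, $\hat{\mathbf v}$, and $\hat{\mathbf T}$ from (11) and (12).
3. For $n=1,\ldots,m-1$, draw an independent standard circular Gaussian vector $\boldsymbol\xi_n$. Start from the normalization of $\boldsymbol\xi_n-\sum_{l<n}\mathbf w_l\mathbf w_l^H\boldsymbol\xi_n$, apply $\mathbf w\leftarrow\hat{\mathbf T}(\mathbf w)/|\hat{\mathbf T}(\mathbf w)|$ a total of $t$ times, and call the result $\mathbf w_n$. Take $\mathbf w_m$ to be a unit vector orthogonal to the others.
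4. Output the functions $y_n=\hat R[\mathbf w_n^T\hat{\mathbf v}]/\hat R[1]$.

*Remark 2.* In Step 3, earlier vectors affect only the starting point of each iteration. Their errors are therefore not compounded from stage to stage.

### 4.3. Convergence of the iteration

The following result allows errors in the update and is also used in Section 5. Its proof, in Appendix D, tracks coordinate ratios as in analyses of the tensor power method [15]. Let $\mathbf 1_i$ denote the $i$th coordinate vector.

**Theorem 4.** *Let $\mathbf T$ satisfy (13) with $\boldsymbol\Gamma$ unitary. Suppose that at most one $\kappa_i$ is zero and that the others have moduli in $[\kappa_-,\kappa_+]$, where $\kappa_->0$. For $0<\delta<1$, there is a number $P$, bounded by a fixed polynomial in $m,\kappa_+,1/\kappa_-,1/\delta$, for which the following holds with probability at least $1-\delta$ over the $\boldsymbol\xi_n$.*

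*There is a permutation $\pi$ such that, whenever $|\hat{\mathbf T}-\mathbf T|\le\eta$ on the unit sphere and $P(\eta+e^{-3^t/P})\le1$, Step 3 gives*

$$|\boldsymbol\Gamma^T\mathbf w_n-e^{j\phi_n}\mathbf 1_{\pi(n)}|\le P\big(\eta+e^{-3^t/P}\big),\qquad 1\le n\le m,\tag{14}$$

*for some phases $\phi_n$.*

Taking $\eta=0$ and letting $\delta\to0$ shows that the exact iteration converges cubically, up to phase, from almost every start.

### 4.4. Finite-sample behavior

Let $\mathcal V_d$ be the space of polynomials in $\mathbf x$ of degree at most $d$. Define

$$\beta_d=\max_{|\alpha|\le2}\|R_d[\mathbf u^\alpha]-R[\mathbf u^\alpha]\|,$$

$$K_d(\mathbf x)=\max_{f\in\mathcal V_d,\ \|f\|=1}|f(\mathbf x)|^2,\qquad \Lambda_d=\|K_d\|.$$

The truncation error $\beta_d$ tends to zero by (3), and $1\le\Lambda_d<\infty$. Below, $O_P$ denotes order in probability for a fixed model, conditionally on $\mathbf x(0)$. Appendix E proves the next three statements.

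**Theorem 5.** *Assume (A1), (A2), and that at most one source is Gaussian. Let $N\to\infty$ with $d\to\infty$, $\Lambda_d/\sqrt N\to0$, and $3^t\ge(\log N)^2$. For almost every $\mathbf x(0)$, there are a permutation $\pi$ and phases $\phi_n$, depending on the run, such that on an independent new measurement $\mathbf x=\mathbf F(\mathbf s)$,*

$$y_n(\mathbf x)-e^{j\phi_n}\frac{\rho_{\pi(n)}(s_{\pi(n)})}{\sigma_{\pi(n)}}=O_P\Big(\beta_d+\frac{\Lambda_d}{\sqrt N}\Big).\tag{15}$$

*Moreover, the sample version of the ratio in (7), formed from $\mathbf w_n^T\hat{\mathbf v}$, converges in probability to $\mathbf x^{(\pi(n))}$ when first $N\to\infty$ and then $L\to\infty$.*

**Corollary 3.** *If $E\{\exp(|\mathbf x|^\gamma)\}<\infty$ for some $\gamma>0$, then $d=\lceil\sqrt{\log N}\rceil$ meets the conditions on $d$ in Theorem 5.*

**Corollary 4.** *Assume (A1) and (M2). Suppose that each source is either uniform on a rectangle, or has a density that is positive and real-analytic on the closure of a bounded convex domain $U_i$ with real-analytic boundary. With $d=\lceil(\log N)^2\rceil$ and $t=\lceil2\log_3\log N\rceil$, the error in (15) is*

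$$O_P\big((\log N)^{5m}/\sqrt N\big).\tag{16}$$

*For fixed $m$, the algorithm uses $N(\log N)^{O(1)}$ arithmetic operations.*

Although the mixing map and the densities are unknown functions, (16) is within a logarithmic factor of the usual rate for linear kurtosis-based separation. The constants, however, may grow exponentially with $m$.

## 5. A POLYNOMIAL-TIME ALGORITHM FOR CIRCULAR SOURCES

A source is circular if its distribution is invariant under rotations about zero. For such sources, the natural reference point is $E\{\mathbf x\}=\mathbf F(\mathbf 0)$. There $r_0=1$ and $\rho_i(s_i)=s_i$, so one regression suffices. Regularizing that regression gives polynomial dependence on $m$.

For a vector-valued power series $\mathbf f(\mathbf x)=\sum_\alpha\mathbf f_\alpha\mathbf x^\alpha$, define the *Volterra norm* by

$$\|\mathbf f\|_V^2=\sum_\alpha\frac{\alpha!}{|\alpha|!}|\mathbf f_\alpha|^2.$$

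This is the total energy of the symmetric Volterra kernels of $\mathbf f$. The associated reproducing kernel is $(1-\mathbf z^H\mathbf x)^{-1}$, a real version of which is used for supervised learning in [16].

**Algorithm 2.** The input is $2N$ independent measurements and a failure probability $\delta$.

1. Let $\hat{\mathbf x}_0$ be the mean of the first $N$ measurements, and let $\tau=6/\sqrt{N\delta}$. Using these measurements, compute

$$\hat{\mathbf f}=\arg\min\big\{\hat E\{|\mathbf f(\mathbf x)|^2\}+\tau\|\mathbf f\|_V^2:\ \mathbf f'(\hat{\mathbf x}_0)=\mathbf I\big\}.\tag{17}$$

2. Using the other $N$ measurements, whiten $\hat{\mathbf f}(\mathbf x)$ to obtain $\hat{\mathbf v}$, and set

$$\hat{\mathbf T}(\mathbf w)=\hat E\{|\mathbf w^T\hat{\mathbf v}|^2(\mathbf w^T\hat{\mathbf v})\hat{\mathbf v}^*\}-2\mathbf w.$$

3. Run Step 3 of Algorithm 1 with $t=\lceil\log_3N\rceil$, and output $y_n=\mathbf w_n^T\hat{\mathbf v}$.

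Each entry of the minimizer in (17) is a combination of the $N$ kernel functions at the measurements and the $m$ kernel derivatives at $\hat{\mathbf x}_0$. Thus, (17) reduces to a linear system of order $N+m$. The next theorem does not use (A1) or (A2); its proof is in Appendix F.

**Theorem 6.** *Let the sources be independent, bounded, circular, and of unit power, with $|E\{|s_i|^4\}-2|\ge\kappa_->0$. Let $\mathbf F$ be holomorphic near the smallest closed polydisc centered at zero that contains their support. Suppose that the data are scaled so that $|\mathbf x|\le1/2$, and that $\mathbf s=\mathbf G(\mathbf x)$ with $\|\mathbf G\|_V\le B$.*

*Let $\epsilon,\delta\in(0,1)$. If $N$ exceeds a fixed polynomial in $m,B,1/\kappa_-,1/\epsilon,1/\delta$, then with probability at least $1-\delta$, Algorithm 2 returns functions satisfying*

$$E\{|y_n(\mathbf x)-e^{j\phi_n}s_{\pi(n)}|^2\}\le\epsilon^2,\qquad1\le n\le m,$$

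*for a permutation $\pi$ and phases $\phi_n$. Its operation count is polynomial in $N$ and $m$.*

*Remark 3.* Here the sources themselves are recovered, up to order and phase. If $\mathbf G$ is a polynomial of fixed degree whose coefficients are polynomially bounded in $m$, then so is $B$. Constant-modulus sources with uniform phase are allowed.

## 6. EXAMPLES

The following examples are analytical; we report no simulations.

*Coupling networks.* Compose any finite number of invertible linear maps and layers

$$(\mathbf z_1,\mathbf z_2)\mapsto\big(\mathbf z_1,\ e^{\mathbf g(\mathbf z_1)}\odot\mathbf z_2+\mathbf h(\mathbf z_1)\big),$$

where $\mathbf g$ and $\mathbf h$ are entire, and the exponential and product act entrywise. The composition and its inverse are entire, so (M2) holds for bounded sources. Algorithm 1 needs no knowledge of the depth or of the layers.

*Multiple scattering.* Let $m$ scatterers have independently varying reflection coefficients with $|s_i|\le1$. With coupling matrix $\mathbf M$, the scattered amplitudes obey $q_i=s_i(1+[\mathbf M\mathbf q]_i)$. The sensors record $\mathbf x=\mathbf H\mathbf q$, where $\mathbf H$ is invertible, so

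$$\mathbf x=\mathbf H(\mathbf I-\mathrm{diag}(\mathbf s)\mathbf M)^{-1}\mathbf s.$$

If all absolute row sums of $\mathbf M$ are below $1/2$, the support of the data lies in the ball $\|\mathbf H^{-1}\mathbf x\|_\infty<2$. The inverse $s_i=q_i/(1+[\mathbf M\mathbf q]_i)$ is holomorphic there, so (M2) holds.

*Uniform sources.* Let $s_i$ be uniform on a bounded convex domain, and let $\varphi$ map this domain conformally onto the unit disc with $\varphi(a_i)=0$. A change of variables gives $e_{ik}=\varphi'\varphi^k/\varphi'(a_i)^{k+1}$. Hence $\rho_i$ is a multiple of $\varphi$ and is one-to-one, and $\kappa_i=-2/3$ at every reference point.

## 7. CONCLUSIONS

Under (A1) and (A2), the nonlinearity of a holomorphic mixture can be removed by least squares. The residuals supply a kurtosis-type contrast that misses only Gaussian sources, so that global cubic convergence extends from linear to nonlinear complex mixtures. We have proved a nearly parametric rate for regular bounded sources and polynomial complexity for bounded circular sources with a controlled inverse map.

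The results do not cover sensor noise, real-valued or finite-alphabet sources, or nonholomorphic distortions such as $|x|^2x$. Polynomial dependence on $m$ for general noncircular sources remains open.

## APPENDICES

### A. PROOF OF THEOREM 1

By (A1) and the mean-value inequality, mean-square convergence of holomorphic functions implies locally uniform convergence on $U$. Each element of $\mathcal H$ therefore has a unique holomorphic representative, and its values and derivatives at a point are continuous functionals. The same holds for each source separately. In particular, $e_{ik}$ has leading term $(s_i-a_i)^k$.

Let $\mathcal H_k$ be the closed subspace of functions in $\mathcal H$ that vanish to order at least $k$ at $\mathbf a$. We claim that

$$\mathcal H_k=\overline{\mathrm{span}}\{\mathbf u^\alpha:|\alpha|\ge k\}=\overline{\mathrm{span}}\{(\mathbf s-\mathbf a)^\alpha:|\alpha|\ge k\}.\tag{A.1}$$

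Both spans lie in $\mathcal H_k$. Conversely, (A2) expresses any $f\in\mathcal H_k$ as a limit of polynomials in $\mathbf u$. Since $\mathbf F$ is locally biholomorphic, their coefficients of order below $k$ tend to zero, and those terms can be deleted. The argument for $\mathbf s-\mathbf a$ is identical.

Thus, $R[h]$ is the component of $h(\mathbf u)$ orthogonal to $\mathcal H_{k+1}$. If $|\alpha|=k<|\alpha'|$, then $\alpha_i'>\alpha_i$ for some $i$. Independence and the definition of $e_{i\alpha_i}$ give $e_\alpha\perp(\mathbf s-\mathbf a)^{\alpha'}$. By (A.1), the right side of (5) is orthogonal to $\mathcal H_{k+1}$.

Since $\mathbf u=\mathbf A(\mathbf s-\mathbf a)+O(|\mathbf s-\mathbf a|^2)$, that right side also agrees with $h(\mathbf u)$ through order $k$ at $\mathbf a$. Their difference lies in $\mathcal H_{k+1}$, which proves (5). □

The $e_\alpha$ are mutually orthogonal, and those with $|\alpha|=k$ span $\mathcal H_k\ominus\mathcal H_{k+1}$. Connectedness of $U$ gives $\bigcap_k\mathcal H_k=\{0\}$. Hence they form an orthogonal basis of $\mathcal H$.

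*Proof of Corollary 1.* Theorem 1 gives $r_0=\prod_ie_{i0}$ and $R[\mathbf u]=r_0\mathbf A[\rho_1\ \cdots\ \rho_m]^T$. The holomorphic function $r_0$ equals one at $\mathbf a$, so its zero set has probability zero. □

*Proof of Corollary 2.* By (5), $r_k$ is a nonzero multiple of $e_{ik}\prod_{l\ne i}e_{l0}$. Thus, $Q_Lf$ converges in $\mathcal H$, and so pointwise, to the projection $Qf$ on the closed span of these functions. We have

$$(Qf)(\mathbf s)=f(a_1,\ldots,s_i,\ldots,a_m)\prod_{l\ne i}e_{l0}(s_l).$$

Indeed, this holds for each $f=e_\alpha$, and both sides are continuous in $f$. Apply it to the entries of $\mathbf F$ and to $1$, and divide. □

### B. PROOF OF THEOREM 2

Write $\tilde e_\alpha=e_\alpha/(\|r_0\|\prod_i\sigma_i^{\alpha_i})$. These functions are orthogonal. By independence and (8),

$$\|\tilde e_{\mathbf 1_i}\|^2=1,\qquad \|\tilde e_{\mathbf 1_i+\mathbf 1_l}\|^2=1\quad(i\ne l),\qquad \|\tilde e_{2\mathbf 1_i}\|^2=\kappa_i+2.$$

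Theorem 1 gives

$$\frac{R[\mathbf b^T\mathbf u]}{\|r_0\|}=\sum_ic_i\tilde e_{\mathbf 1_i},\qquad \frac{R[(\mathbf b^T\mathbf u)^2]}{\|r_0\|}=\sum_ic_i^2\tilde e_{2\mathbf 1_i}+2\sum_{i<l}c_ic_l\tilde e_{\mathbf 1_i+\mathbf 1_l}.$$

Taking squared norms yields (9) and (10). □

### C. PROOF OF THEOREM 3

Drop the source index, and let $\mathcal H$ be the closure of the polynomials in $s$. For every reference point $a$, its reproducing kernel is

$$K(s,s')=\sum_{k\ge0}e_k(s)e_k(s')^*/\mu_k.$$

The kernel does not depend on $a$. Its diagonal is real-analytic, and it is positive because $1\in\mathcal H$. Let $\partial,\bar\partial$ denote the Wirtinger derivatives, and put $g(s)=\partial\bar\partial\log K(s,s)$.

*Step 1: a formula for $\kappa(a)$.* Put $h=e_0/\sqrt{\mu_0}$, and use $\zeta=\rho/\sigma$ as a coordinate near $a$. Then $\log K(s,s)=\log|h|^2+\Phi(\zeta)$, where

$$\Phi=\log\Big(1+|\zeta|^2+\sum_{k\ge2}\frac{\mu_0}{\mu_k}\Big|\frac{e_k}{e_0}\Big|^2\Big)=|\zeta|^2-\frac{\kappa}{2(\kappa+2)}|\zeta|^4+O(|\zeta|^5).\tag{C.1}$$

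Because $e_k/e_0=O(\zeta^k)$, every term in the Taylor series of $\Phi-|\zeta|^2$ is divisible by $\zeta^2\zeta^{*2}$. Also, $g=|\zeta'|^2\Phi_{\zeta\zeta^*}$. It follows that $g(a)>0$ and

$$\frac{\partial\bar\partial\log g(a)}{g(a)}=-\frac{2\kappa(a)}{\kappa(a)+2}.\tag{C.2}$$

The left side is real-analytic on the connected set $U$. Hence either $\kappa\ne0$ almost everywhere, or $\log g$ is harmonic on $U$. Steps 2–4 show that the second alternative forces $s$ to be Gaussian.

*Step 2: identification of $\mathcal H$.* This step is an instance of Calabi's rigidity argument [17]. Suppose that $\log g$ is harmonic, and fix $a$. Then $\log\Phi_{\zeta\zeta^*}$ is harmonic, while every term of its Taylor series is divisible by $\zeta\zeta^*$. It must vanish. The same reasoning then gives $\Phi-|\zeta|^2=0$. By polarization,

$$K(s,s')=h(s)h(s')^*\exp(\zeta(s)\zeta(s')^*)\tag{C.3}$$

for $s,s'$ in a small disc about $a$.

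Let $\mathcal F$ be the Bargmann–Fock space of entire functions, which has orthonormal basis $z^k/\sqrt{k!}$ and kernel $\exp(zz'^*)$ [18]. Restriction of $\mathcal H$ to the disc is injective, and a reproducing kernel determines its Hilbert space. Thus, (C.3) shows that

$$f\mapsto h\cdot(f\circ\zeta)\tag{C.4}$$

is an isometry of $\mathcal F$ onto $\mathcal H$, viewed on that disc.

The function $\zeta$ is meromorphic on $U$. By the identity theorem, $h\zeta^k$ is holomorphic on $U$ for every $k$, so $\zeta$ has no poles. Therefore (C.4) describes the elements of $\mathcal H$ on all of $U$.

*Step 3: $\zeta$ is affine.* The isometry gives $E\{|h|^2\zeta^k\zeta^{*l}\}=k!$ for $k=l$, and zero otherwise. These are the moments of the standard circular Gaussian law, which is determined by its moments. So $\zeta(s)$ has that law when the distribution of $s$ is weighted by $|h|^2$. In particular, the open set $\zeta(U)$ is dense in $\mathbb C$.

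Write $s^n=h\cdot(f_n\circ\zeta)$ with $f_n\in\mathcal F$, and put $\psi=f_1/f_0$. Then $f_n=\psi^nf_0$ is entire for all $n$, so $\psi$ has no poles. Since $\psi(\zeta(s))=s$, the entire function $\psi$ is injective on the dense open set $\zeta(U)$.

If $\psi$ took the same value at two points, the open mapping theorem would give two nearby points of $\zeta(U)$ with equal values. Hence $\psi$ is injective on $\mathbb C$ and is affine. So is $\zeta$.

*Step 4: the density.* Since $1=h\cdot(f_0\circ\zeta)$, the unweighted density of $\zeta(s)$ is

$$\pi^{-1}|f_0(z)|^2e^{-|z|^2}.$$

The functions $f_n=\psi^nf_0$ span a dense subspace of $\mathcal F$. A zero of $f_0$ would thus be a common zero of all of $\mathcal F$, which is impossible. Moreover, $|f_0(z)|\le e^{|z|^2/2}$ because $f_0$ has unit norm. By Hadamard's factorization theorem, $f_0$ is the exponential of a polynomial of degree at most two. The density is therefore Gaussian, and so is $s$.

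*Step 5: the converse.* Residual kurtosis is invariant under complex affine changes of variable. We may therefore take a Gaussian source to have zero mean, unit power, and $E\{s^2\}=\lambda\in[0,1)$. Define polynomials $H_k$ by

$$\exp(zs-\lambda z^2/2)=\sum_kH_k(s)z^k/k!.$$

The inner product of two such exponentials is $\exp(zz'^*)$, so the $H_k/\sqrt{k!}$ form an orthonormal basis of $\mathcal H$. Mehler's formula gives

$$K(s,s)=(1-\lambda^2)^{-1/2}\exp\Big(\frac{|s|^2-\lambda\,\mathrm{Re}(s^2)}{1-\lambda^2}\Big).$$

Thus, $g$ is constant, and (C.2) gives $\kappa\equiv0$. □

### D. PROOF OF THEOREM 4

*The starting vectors.* The vectors $\mathbf g_n=\boldsymbol\Gamma^T\boldsymbol\xi_n$ are standard circular Gaussian. Put

$$M=m\sqrt{2/\delta},\qquad \gamma=\delta\sqrt{\kappa_-}/(4m^3).$$

The density of $|g_{ni}|$ is at most one. By Markov's inequality and a union bound, the following hold for all $n$ with probability at least $1-\delta$:

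- $|\mathbf g_n|\le M$;
- the numbers $0$ and $|\kappa_i|^{1/2}|g_{ni}|$, for $\kappa_i\ne0$, are at mutual distances of at least $\gamma$.

We work on this event. Set $k_i=|\kappa_i|$ if $\kappa_i\ne0$, and $k_i=(\gamma/2M)^2$ otherwise. Let $k_-=\min_ik_i$, and note that every $k_i\le\kappa_+$.

For $n<m$, define $\pi(n)$ as the unused index that maximizes $k_i^{1/2}|g_{ni}|$. At least two indices are unused, so $\kappa_{\pi(n)}\ne0$. The maximum exceeds zero and every other unused value by at least $\gamma/2$.

*Initialization of stage $n$.* Write $i=\pi(n)$. For a combined vector $\mathbf c$, set

$$z_l=k_l^{1/2}|c_l|,\qquad q=\max_{l\ne i}z_l/z_i.$$

Suppose that the earlier vectors have errors at most $\epsilon_1$ in the sense of (14). The unnormalized start then differs by at most $2mM\epsilon_1$ from $\mathbf g_n$ with its used entries set to zero. If

$$2mM\sqrt{\kappa_+}\,\epsilon_1\le\gamma/8,\tag{D.1}$$

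then the initial ratio satisfies $q_0\le1-\gamma'$, where $\gamma'=\gamma/(8M\sqrt{\kappa_+})$.

*The iteration.* Put $\eta'=\eta\sqrt{\kappa_+}(m/k_-)^{3/2}$, and suppose that

$$\eta'\le\gamma'^2/72.\tag{D.2}$$

A unit vector with $q\le1$ has $z_i^2\ge k_-/m$. Before normalization, one update makes $z_i$ at least $z_i^3-\sqrt{\kappa_+}\eta$, and makes every other $z_l$ at most $z_l^3+\sqrt{\kappa_+}\eta$. Hence, at iteration $\ell$,

$$q_{\ell+1}\le\frac{q_\ell^3+\eta'}{1-\eta'}\le q_\ell^3+4\eta'.\tag{D.3}$$

Let $t_1$ be the least integer with $3^{t_1}\gamma'\ge3$, so that $3^{t_1}<9/\gamma'$. For $\ell\le t_1$, induction gives

$$q_\ell\le(1-\gamma')^{3^\ell}+2\eta'(3^\ell-1).$$

By (D.2), the last term is at most $\gamma'/4$. This keeps the bound below one and gives $q_{t_1}\le e^{-3}+1/4<1/3$.

From then on, (D.3) implies $\sqrt2q_{\ell+1}\le\max\{(\sqrt2q_\ell)^3,12\eta'\}$. For $t\ge t_1$, therefore,

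$$q_t\le\max\{2^{-3^t\gamma'/9},\,12\eta'\}.$$

*Conclusion.* The distance from $\mathbf c$ to the nearest unit multiple of $\mathbf 1_i$ is at most $(2m\kappa_+/k_-)^{1/2}q_t$. This is bounded by

$$\epsilon_1=P_1(\eta+e^{-3^t/P_1}),$$

where $P_1$ is polynomially bounded and does not depend on $n$.

Choose a polynomially bounded $P\ge\sqrt{2m}P_1$ large enough that $\eta+e^{-3^t/P}\le1/P$ implies (D.1), (D.2), and $t\ge t_1$. Induction on $n$ then gives error at most $\epsilon_1$ for all $n<m$. Orthogonality bounds each used coordinate of $\boldsymbol\Gamma^T\mathbf w_m$ by $\epsilon_1$, so the error of the last vector is at most $\sqrt{2m}\epsilon_1$. □

### E. PROOF OF THEOREM 5

In this appendix, constants may depend on the model and on $\mathbf x_0$. By Theorem 3, we may assume that at most one $\kappa_i$ is zero.

As is usual for least squares [19], let $\Delta$ be the operator norm of the difference between the identity and the sample Gram matrix of an orthonormal basis of $\mathcal V_d$. Bounding this norm by the Frobenius norm gives

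$$E\{\Delta^2\}\le E\{K_d(\mathbf x)^2\}/N=\Lambda_d^2/N.$$

Suppose that $\Delta\le1/2$. For a monomial $h$, the difference $f=\hat R[h]-R_d[h]$ lies in the regression space. It is orthogonal to $\hat R[h]$ in the sample and to $R_d[h]$ in the population. Thus,

$$\tfrac12\|f\|^2\le\hat E\{|f|^2\}=|(\hat E-E)\{R_d[h]f^*\}|\le\Delta\|h\|\,\|f\|,$$

and consequently

$$\|\hat R[h]-R[h]\|\le\|R_d[h]-R[h]\|+2\Delta\|h\|.\tag{E.1}$$

The sample inner products of the residuals of degree at most two are therefore within $C(\beta_d+\Delta)$ of their population values. Near those values, the whitening matrix and the coefficients of (12) are smooth functions of these finitely many inner products. Put $\eta_N=\beta_d+\Lambda_d/\sqrt N$. The errors in $\hat{\boldsymbol\Sigma}^{-1/2}$ and, uniformly on the sphere, in $\hat{\mathbf T}$ are $O_P(\eta_N)$.

For each fixed $P$, we have $e^{-3^t/P}=o(N^{-1/2})$. Theorem 4 therefore bounds the left side of (14) by $O_P(\eta_N)$. By (6) and (E.1), the numerator and denominator of $y_n$ are within $O_P(\eta_N)$ in norm of

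$$e^{j\phi_n}r_0\rho_{\pi(n)}/\sigma_{\pi(n)}\quad\text{and}\quad r_0,$$

respectively. Markov's inequality transfers these bounds to a new measurement. Since $r_0\ne0$ almost surely, (15) follows.

For fixed $L$, (E.1) tends to zero in probability for every monomial of degree at most $L$. The phases cancel in $Q_L$. Also, $Q_L1$ is nonzero almost surely, because it equals one at $\mathbf a$. The sample ratio thus converges to $Q_L\mathbf x/Q_L1$, and Corollary 2 completes the proof. □

*Proof of Corollary 3.* The density of $\mathbf x$ is bounded below on a polydisc about $\mathbf x_0$. The mean-value and Cauchy inequalities bound the coefficient of $\mathbf u^\alpha$ in a polynomial $f$ by $C^{1+|\alpha|}\|f\|$. Hence

$$|f(\mathbf z)|\le C^{1+d}(1+|\mathbf z|)^d\|f\|,\qquad f\in\mathcal V_d,\quad\mathbf z\in\mathbb C^m.\tag{E.2}$$

The same bound holds for polynomials in $\mathbf s$. Under the moment assumption, (E.2) gives $\Lambda_d\le\exp(Cd\log d)=N^{o(1)}$. □

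*Proof of Corollary 4.* We first show that each $e_{ik}$ extends holomorphically across $\partial U_i$. For a rectangle, this follows from the formula in Section 6 and Schwarz reflection.

In the analytic case, drop the source index and let $p$ be the density. By dilation and Runge's theorem, polynomials are dense in the square-integrable holomorphic functions on the convex domain $U$. Hence $\omega=p\,e_k^*(s-a)^{k+1}$ satisfies $\int_Uf\omega=0$ for every such function $f$.

The range of $\bar\partial$ on the Sobolev space $H_0^1(U)$ is closed in $L^2(U)$, by Poincaré's inequality and the identity $\int|\bar\partial\psi|^2=\frac14\int|\nabla\psi|^2$. By Weyl's lemma, its annihilator consists of the square-integrable holomorphic functions. Thus, $\omega=\bar\partial\psi$ for some $\psi\in H_0^1(U)$.

Near the boundary, $\chi=\psi/(s-a)^{k+1}$ satisfies $\bar\partial\chi=p\,e_k^*$. It follows that

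$$\partial\bar\partial\chi=(\partial\log p)\,\bar\partial\chi,\qquad\chi=0\ \text{on }\partial U.$$

A solution of a strongly elliptic system with analytic coefficients and zero Dirichlet data on an analytic boundary is analytic up to that boundary [20]. So $e_k$ extends real-analytically, and the extension is holomorphic by the identity theorem.

*Truncation error.* Shrink the balls in (M2) so that $\mathbf F$ and $\mathbf G$ are bounded on them. By Cauchy's inequality, there is a $\theta<1$ with the following property. If a holomorphic function is bounded by $M$ on either ball, its Taylor polynomial of degree $n$ has error at most $CM\theta^n$ on the corresponding support.

A function holomorphic near a compact convex planar set has polynomial approximations with geometrically decreasing uniform error [21]. Apply this to each factor in (5). For a monomial $h$ of degree at most two, we obtain a polynomial $\Psi(\mathbf s)$ of degree at most $mn$ with $\|\Psi-R[h]\|\le Ce^{-cn}$.

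By (E.2), $|\Psi\circ\mathbf G|\le C^n$ on the ball containing the data. Taylor expansion approximates this function within $C^n\theta^d$ by an element of $\mathcal V_d$. Taking $n$ to be a small constant multiple of $d$ gives an $f\in\mathcal V_d$ with $\|f-R[h]\|\le Ce^{-c'd}$.

The coefficients of $f$ at $\mathbf x_0$, through the degree of $h$, differ from those of $h$ by $O(e^{-c'd})$. After correcting them, $f$ is a competitor in the regression that defines $R_d[h]$. Every competitor satisfies

$$\|f\|^2=\|R[h]\|^2+\|f-R[h]\|^2,$$

so $R_d[h]$ is the competitor closest to $R[h]$. Hence $\beta_d\le Ce^{-c'd}$.

*Sampling error.* Every point of $\overline U_i$ lies on a segment in $\overline U_i$ whose length is at least half the diameter. Markov's derivative inequality on that segment gives $\sup|\Psi'|\le Cn^2\sup|\Psi|$ for univariate polynomials of degree $n$. Therefore $|\Psi|$ exceeds half its maximum on a subset of area at least $cn^{-4}$. Applying this in each variable gives

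$$\sup_U|\Psi|^2\le Cn^{4m}\|\Psi\|^2$$

for polynomials in $\mathbf s$ of degree at most $n$.

Let $f\in\mathcal V_d$ have unit norm. By (E.2) and Taylor expansion, $f\circ\mathbf F$ is uniformly within one of a polynomial in $\mathbf s$ of degree at most $Cd$. Hence $K_d\le Cd^{4m}$ on the support. Since $E\{K_d\}=\dim\mathcal V_d\le Cd^m$, we obtain $\Lambda_d\le Cd^{5m/2}$.

Bounded sources are non-Gaussian, so Theorem 5 applies and gives (16). The regressions have $O((\log N)^{2m})$ columns, which gives the operation count. □

### F. PROOF OF THEOREM 6

Here $C$ and $c$ denote absolute positive constants. We take $N$ large enough that $\tau\le1$. The reproducing kernel and Cauchy's inequality along complex lines give, for $|\mathbf z|,|\mathbf z'|\le1/2$,

$$|\mathbf f(\mathbf z)|+|\mathbf f'(\mathbf z)|\le C\|\mathbf f\|_V,\qquad|\mathbf f'(\mathbf z)-\mathbf f'(\mathbf z')|\le C\|\mathbf f\|_V|\mathbf z-\mathbf z'|.\tag{F.1}$$

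Also, $m=E\{|\mathbf G(\mathbf x)|^2\}\le4B^2/3$, so $B\ge1$.

The support of $\mathbf s$ contains the distinguished boundary of the polydisc. By the maximum principle, $|\mathbf F|\le1/2$ and $\mathbf G\circ\mathbf F$ is the identity throughout the polydisc. Put $\mathbf x_0=\mathbf F(\mathbf 0)$ and $\mathbf A=\mathbf F'(\mathbf 0)$. Then $|\mathbf A^{-1}|=|\mathbf G'(\mathbf x_0)|\le CB$.

Circularity and independence make the monomials $\mathbf s^\alpha$ orthogonal. For $\|\mathbf f\|_V<\infty$, Taylor expansion therefore gives

$$E\{\mathbf x\}=\mathbf x_0,\qquad|\mathbf A|\le1/2,\qquad E\{\mathbf f(\mathbf x)\mathbf s^H\}=\mathbf f'(\mathbf x_0)\mathbf A.\tag{F.2}$$

*The regression.* The diagonal of the kernel is at most $4/3$ on the data. The sample second-moment operator in its Hilbert space thus has mean squared Hilbert–Schmidt error at most $16/(9N)$. Similarly, $E\{|\hat{\mathbf x}_0-\mathbf x_0|^2\}\le1/(4N)$. With probability at least $1-\delta/4$, it follows that

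$$|\hat{\mathbf x}_0-\mathbf x_0|\le\tau,\qquad|(\hat E-E)\{|\mathbf f|^2\}|\le\tfrac\tau2\|\mathbf f\|_V^2\quad\text{for all }\mathbf f.\tag{F.3}$$

The function

$$\mathbf f_1(\mathbf z)=\mathbf A\mathbf G(\mathbf z)+(\mathbf I-\mathbf A\mathbf G'(\hat{\mathbf x}_0))\mathbf z$$

is feasible in (17). By (F.1), it satisfies $\|\mathbf f_1\|_V\le CB$ and $E\{|\mathbf f_1|^2\}\le|\mathbf A|^2+CB^2\tau$. Optimality of $\hat{\mathbf f}$ and (F.3) yield

$$E\{|\hat{\mathbf f}|^2\}+\tfrac\tau2\|\hat{\mathbf f}\|_V^2\le|\mathbf A|^2+CB^2\tau.$$

By (F.2),

$$E\{|\hat{\mathbf f}-\mathbf A\mathbf s|^2\}=E\{|\hat{\mathbf f}|^2\}-|\mathbf A|^2-2\,\mathrm{Re}\,\mathrm{tr}\big((\hat{\mathbf f}'(\mathbf x_0)-\mathbf I)\mathbf A\mathbf A^H\big).$$

The constraint in (17) and (F.1) bound the last term by $C\tau\|\hat{\mathbf f}\|_V$. Combining these relations gives

$$E\{|\hat{\mathbf f}-\mathbf A\mathbf s|^2\}+\tfrac\tau2\|\hat{\mathbf f}\|_V^2\le CB^2\tau+C\tau\|\hat{\mathbf f}\|_V.$$

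Consequently,

$$\|\hat{\mathbf f}\|_V\le CB,\qquad E\{|\hat{\mathbf f}(\mathbf x)-\mathbf A\mathbf s|^2\}\le CB^2\tau.\tag{F.4}$$

*The fixed-point stage.* Both $\hat{\mathbf f}(\mathbf x)$ and $\mathbf A\mathbf s$ are bounded by $CB$. Apply (F.4) and Chebyshev's inequality to the second set of measurements. With probability at least $1-\delta/4$, the sample second- and fourth-moment tensors of $\hat{\mathbf f}(\mathbf x)$ are within $CB^4\sqrt\tau$ of the true tensors of $\mathbf A\mathbf s$ in Frobenius norm.

Different whitening matrices differ by a unitary factor, which leaves the distribution of the Gaussian starts unchanged. We may therefore analyze whitening by the inverse square root. The smallest eigenvalue of $\mathbf A\mathbf A^H$ is at least $c/B^2$. On Hermitian matrices with eigenvalues at least $c/(2B^2)$, the inverse square root has Lipschitz constant $CB^3$.

For the exact linear mixture of circular sources, the update in Algorithm 2 satisfies (13), with the ordinary kurtoses and $\boldsymbol\Gamma=(\mathbf A\mathbf A^H)^{-1/2}\mathbf A$; see [4, Section 4.2]. Once $N\delta\ge CB^C$, the preceding bounds give

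$$\sup_{|\mathbf w|=1}|\hat{\mathbf T}(\mathbf w)-\mathbf T(\mathbf w)|+\big(E\{|\hat{\mathbf v}-\boldsymbol\Gamma\mathbf s|^2\}\big)^{1/2}\le CB^C(N\delta)^{-1/4}.$$

Since $|s_i|\le CB$ and the sources have unit power, $\kappa_+\le CB^2$. Apply Theorem 4 with failure probability $\delta/4$. The root-mean-square error of each output is at most

$$CP\big(B^C(N\delta)^{-1/4}+e^{-N/P}\big).$$

This is below $\epsilon$ once $N$ exceeds a polynomial in the stated parameters. □
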